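# Pseudorandom functions and learnability without parity gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit class is learnable if an algorithm with oracle access to any function in the class can approximate that function. The standard classes are known to be learnable in subexponential time exactly when they contain no exponentially secure pseudorandom functions. The proof requires the class either to be $AC^0$ or to contain a modular counting gate. In this paper we prove the equivalence for constant-depth circuits with an arbitrary family of additional gates.

The main tool is a structure theorem. If a Boolean function $f$ has Fourier weight $1/\mathrm{poly}(n)$ above degree $n^\varepsilon$, then a fixed $AC^0$ circuit with $f$-gates computes a function of exponentially small noise stability. This function can replace parity. It gives hardness amplification to exponentially small advantage, and a black-box generator, using only AND, OR, NOT and calls to $f$.

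## 1 Introduction

We study which circuit classes satisfy the dichotomy between learnability and pseudorandomness. A learner for a class always breaks the pseudorandom functions (PRFs) in that class. Oliveira and Santhanam [2] proved a non-uniform converse, using the black-box generator of Carmosino, Impagliazzo, Kabanets and Kolokolova [3]. Binnendyk [1] obtained uniform learners when distinguishers can be constructed from samples.

The step from distinguishers to learners has two cases ([1], Section 3.4). The class $AC^0$ is learned by the low-degree algorithm [4], without any distinguisher. Every other class considered there contains $AC^0[p]$ for a prime $p$, and the generator is built from $MOD_p$ gates. These cases cover the usual list of classes, but almost every family of gates gives a class that falls under neither (Section 6).

This raises a question. Is the dichotomy a feature of counting gates, or does it hold whatever gates are added to $AC^0$?

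There is reason to expect the first answer. The generator needs hashing and an XOR lemma, and the low sensitivity of $AC^0$ obstructs both. We show that the second answer is correct. The generator may call the target function $f$. If the low-degree algorithm fails on $f$, then $f$ itself can do the work of parity. Our results are as follows.

- **A substitute for parity (Theorem 1).** Suppose $f$ has Fourier weight at least $n^{-k}$ above degree $n^\varepsilon$. For every polynomial $t$, a fixed $AC^0$ circuit with $f$-gates has noise stability at most $2^{-t}$ at noise rate $1/t$.
- **An XOR lemma without XOR (Theorem 2).** For circuits of size $S\ge 2^{n^{\Omega(1)}}$, hardness $1/\mathrm{poly}(n)$ can be amplified to $1/2-S^{-\Omega(1)}$ by an $AC^0$ oracle circuit, at a polynomial loss in $S$.
- **A black-box generator within $AC^0$ (Theorem 3).**
- **The general dichotomy (Theorem 4).** For every circuit class closed under $AC^0$ Turing reductions, non-existence of PRFs is equivalent to non-uniform learnability. For the same classes, natural proofs give uniform learners, as do distinguishers constructed from samples.

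The main difficulty is in Theorem 1. Once we have a noise-sensitive function, multiplying polylogarithmically many copies makes its low-degree part quasi-polynomially small. But $AC^0$ cannot multiply more copies, and the generator needs exponentially small error. We therefore *subtract* the low-degree part. The subtraction needs random bits that low-degree tests cannot see, and the only such bits are further outputs of the same imperfect function. Their imperfection must be subtracted in turn. We show that this series of corrections converges geometrically and that all its terms can be evaluated in parallel.

Our results concern running times $2^{n^\delta}$ for constant $\delta>0$. The depth of our circuits is a constant that depends on $\delta$ and on the exponent of the accuracy. We do not extend the quasi-polynomial range of [3] to arbitrary gates.

### 1.1 Organization of the paper

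Section 2 fixes definitions and states the established results that we use.

Section 3 reviews the proof for classes with counting gates and discusses related work.

Section 4 constructs the substitute for parity.

Section 5 uses it to prove hardness amplification, the generator and the dichotomy.

Section 6 shows that counting gates themselves cannot be obtained in this way.

## 2 Basics: definitions, notation and established results

Bits take values in $\{\pm1\}$, and a *ternary* function takes values in $\{-1,0,1\}$. Inputs are uniformly distributed, logarithms have base 2, and $n$ is sufficiently large.

### 2.1 Circuit complexity

**Constructible function:** Let $f:\{\pm1\}^n\to\{\pm1\}$. A function defined from $f$ is *constructible* if it is computed by a circuit of size $\mathrm{poly}(n)$ and constant depth, with unbounded fan-in AND and OR gates, NOT gates and $f$-gates. The circuit must be independent of $f$ and printable in time $\mathrm{poly}(n)$. The $f$-gates may be nested.

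Such circuits can compare integers, look up a table entry, and find the first nonzero entry of a list. They can compute functions of $O(\log n)$ bits and multiply $\mathrm{polylog}(n)$ bits. By comparing a random integer with fixed thresholds, they can also make random choices with prescribed dyadic probabilities.

**Closed class:** A *closed class* $C$ consists of sets $C_{n,1}\subseteq C_{n,2}\subseteq\cdots$ of Boolean functions on $n$ inputs, with two properties.

- For each $d$, $\log|C_{n,d}|\le\mathrm{poly}(n)$.
- For each $d$ and $\delta>0$ there is $d'$ with the following property. If a function on $\ell\in[n^\delta,n]$ inputs has a circuit of depth $d$ and size $n^d$ made of AND, OR, NOT, constants and gates for some $f\in C_{n,d}$, then it belongs to $C_{\ell,d'}$.

Let $\mathcal G=(g_1,g_2,\dots)$, where $g_r$ is any Boolean function of $r$ inputs. Then $AC^0[\mathcal G]$ is a closed class, with $C_{n,d}$ given by depth $d$ and $n^d$ wires. Polynomial-size formulas and polynomial-size circuits are also closed classes.

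### 2.2 Fourier coefficients and noise

Write $g=\sum_S\hat g(S)\chi_S$ and $W^{>r}[g]=\sum_{|S|>r}\hat g(S)^2$.

**Noise:** For $\rho\in[0,1]$, a *$\rho$-noise* is a string $r$ of independent bits of mean $1-\rho$. With $xr$ denoting the coordinatewise product, put
$$T_{1-\rho}g(x)=\mathbb E_r\,g(xr),\qquad \mathrm{Stab}_{1-\rho}[g]=\mathbb E_{x,r}\,g(x)g(xr).$$
The operator $T_p$ multiplies $\hat g(S)$ by $p^{|S|}$, and $\mathrm{Stab}_p[g]=\sum_Sp^{|S|}\hat g(S)^2$. So stability is nonnegative and nondecreasing for $p\in[0,1]$. It is multiplicative over functions of disjoint variables.

**Low-degree seminorm:** Let $[g]_K=\max_{|S|\le K}|\hat g(S)|$. We use three facts.

- (N1) $[g]_K\le\mathbb E|g|$.
- (N2) $[gh]_K\le[g]_K[h]_K$ if $g$ and $h$ use disjoint variables.
- (N3) If $[g]_K,[h]_K\le b$, then $[g^{\otimes m}-h^{\otimes m}]_K\le m\,b^{m-1}[g-h]_K$.

Here $g^{\otimes m}$ is the product of $m$ copies of $g$ on disjoint variables. Fact (N3) follows from (N2) by telescoping.

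For a function $e(y,r)$, we write $\bar e(y)=\mathbb E_r\,e(y,r)$.

### 2.3 Pseudorandom functions and learning

**PRF:** As in [1, 2], an *$(s,\beta)$-PRF* in $C_{n,d}$ is a distribution on $C_{n,d}$ that no oracle circuit of size $s$ distinguishes from a random function with advantage more than $\beta$. The distribution need not be efficiently samplable.

**Learner:** A *learner with error $\gamma$* has oracle access to a function $f$ in the class. With probability at least $1-1/n$, it outputs an ordinary circuit that differs from $f$ on at most a $\gamma$ fraction of inputs.

**Black-box generator:** A *$(\gamma,\ell)$-black-box generator* assigns to each $f$ a family of functions $g_z:\{\pm1\}^\ell\to\{\pm1\}$. The seed $z$ has polynomial length, and each $g_z$ has a polynomial-size circuit with $f$-gates. There is also a reconstruction algorithm. It receives oracle access to $f$ and a circuit $D$ that distinguishes the truth table of a random $g_z$ from a random string. It learns $f$ with error $\gamma$ in time $\mathrm{poly}(n,1/\gamma,|D|)$. We count input nodes, so $|D|\ge2^\ell$.

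### 2.4 Established results

**Low-degree algorithm [4]:** If $W^{>r}[f]\le\beta$, then $f$ can be learned with error $2\beta$ and failure probability $2^{-n^2}$ in time $\mathrm{poly}(n^r,1/\beta)$.

**Small-support minmax theorem [5]:** Consider a zero-sum game with $r$ rows and payoffs in $[-1,1]$. The column player can come within $\beta$ of the value by playing uniformly from a list of $O(\beta^{-2}\log 2r)$ columns.

**Markov's polynomial inequality:** A polynomial $P$ of degree at most $K$ satisfies $\max_{[0,1]}|P'|\le2K^2\max_{[0,1]}|P|$.

## 3 Non-existence of PRF implies learnability: classes with counting gates

The proof in [2] first applies the minmax theorem to get one distinguisher for the whole class. It then gives this distinguisher to the reconstruction algorithm of [3]. Only the second step depends on the gates.

### 3.1 Where counting is used

The generator of [3] amplifies the hardness of $f$ and applies the Nisan–Wigderson generator [6] to the result. Counting enters twice.

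- **Amplification.** Many values of $f$ are combined by a sum modulo $p$.
- **Designs.** The input $x$ of $g_z$ selects a set of seed positions, and different inputs must select nearly disjoint sets. The designs of [3] are computed in $AC^0[p]$, and it is shown there that they cannot be computed in $AC^0$. Universal hashing is also impossible in $AC^0$ [7].

We will carry out both tasks with a single function of very small noise stability.

### 3.2 Related work

O'Donnell [8] showed that a noise-sensitive function can replace XOR in hardness amplification. Healy, Vadhan and Viola [9] reached exponentially small advantage within NP by using nondeterminism. Feldman, Lee and Servedio [10] adapted O'Donnell's method to learning. Section 5.2 follows [8, 10]. The new ingredient there is the combining function, which is built from the hard function itself.

Viola [11] and Lu, Tsai and Wu [12] proved lower bounds for constant-depth black-box amplification. Those bounds treat the truth table of $f$ as the input to the circuit. An $f$-gate at a computed $n$-bit address costs size $2^n$ in that model, so they do not exclude Theorem 2.

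Karchmer [13] considered natural proofs [14] for classes not containing $AC^0[p]$. He obtained average-case learners from proofs based on communication complexity, and a conditional counterexample for distribution-free learning. We keep membership queries and the uniform distribution, and we allow any natural proof against a closed class.

The closest analogue of Theorem 1 is quantum. Gretta, Gupta and Joshi [15] showed that a $QAC^0$ circuit with non-negligible high-degree Fourier weight yields a $QAC^0$ circuit for parity. They note that this fails classically. Theorem 1 shows that a classical circuit still recovers the noise sensitivity of parity.

## 4 High-degree weight implies a substitute for parity

**Theorem 1 - Substitute for parity:** Fix a rational $\varepsilon\in(0,1)$ and integers $k,a\ge1$, and let $t=n^a$. There is a constructible Boolean function $X$ such that
$$W^{>n^\varepsilon}[f]\ge n^{-k}\quad\Longrightarrow\quad\mathrm{Stab}_{1-1/t}[X]\le2^{-t}.$$

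### 4.1 Set up

It is enough to treat $a=1$. For larger $a$, regard $f$ as a function of $t$ variables and replace $\varepsilon$ by $\varepsilon/a$.

Throughout this section, assume $W^{>n^\varepsilon}[f]\ge n^{-k}$. All implied constants may depend on $\varepsilon$ and $k$, but not on $f$. We use the following parameters.

- $\rho$ is the power of two in $[2n^{-\varepsilon/2},4n^{-\varepsilon/2})$.
- $K=\lfloor n^{\varepsilon/5}\rfloor$, so that $K^2\rho=o(1)$.
- $\lambda=\lceil\log^2n\rceil$ and $\eta=2^{-\lambda}$.
- A quantity is *tiny* if its absolute value is at most $\mathrm{poly}(n)4^{-n}$.

Sections 4.2–4.4 construct a Boolean function $c$ whose low-degree coefficients are reproduced by an estimator of magnitude $\eta$. Section 4.5 uses this estimator to cancel those coefficients.

### 4.2 High-degree weight implies noise sensitivity

The weight $n^{-k}$ may be far smaller than the noise sensitivity of an $AC^0$ function. We isolate it by taking finite differences.

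**Lemma 1:** There is a constructible Boolean function $u$ with $\mathrm{Stab}_{1-\rho}[u]\le n^{-\omega(1)}$.

**Proof:** Let $d=\lceil2(k+1)/\varepsilon\rceil$, and let $\rho_0$ be the power of two in $[n^{-\varepsilon},2n^{-\varepsilon})$. Let $z$ consist of $x\in\{\pm1\}^n$ together with uniform bits that generate independent $\rho_0$-noises $r_1,\dots,r_d$. Define
$$\Delta(z)=\sum_{J\subseteq[d]}(-1)^{|J|}f\Big(x\prod_{i\in J}r_i\Big)=\sum_S\hat f(S)\chi_S(x)\prod_{i=1}^d(1-\chi_S(r_i)).$$
This is a constructible integer of absolute value at most $2^d$.

The weight of $\Delta$ on the characters whose $x$-part is $S$ equals
$$\hat f(S)^2\big(2-2(1-\rho_0)^{|S|}\big)^d.$$
For $|S|>n^\varepsilon$ the second factor is at least 1, so $\mathbb E\Delta^2\ge n^{-k}$. For $|S|\le n^{\varepsilon/2}$ it is at most $(4n^{-\varepsilon/2})^d\le n^{-k}/4$. Hence
$$\mathrm{Stab}_{1-\rho}[\Delta]\le(1/4+e^{-2})\,\mathbb E\Delta^2\le\tfrac12\mathbb E\Delta^2.$$

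Let $p=\Pr[\Delta\ne0]$, so $p\ge4^{-d}n^{-k}$. Let $z'$ be $z$ times a $\rho$-noise. Then $\mathbb E(\Delta(z)-\Delta(z'))^2\ge\mathbb E\Delta^2\ge p$, and therefore $\Pr[\Delta(z)\ne\Delta(z')]\ge p/4^{d+1}$. The pair $(z,z')$ is exchangeable, and $\Delta$ has at most $2^{d+1}$ nonzero values. So some $\nu\neq0$ satisfies
$$\Pr[\Delta(z)=\nu,\ \Delta(z')\ne\nu]\ge\kappa p,\qquad\kappa=2^{-3d-4}.$$

Let $u_{\nu,m}$ be the OR of $m$ independent copies of the condition $\Delta=\nu$. Take the least $m\in\{1,2,4,\dots\}$ with $mp\ge1/8$. Then $m\le4^dn^k$ and $(m-1)p\le1/4$.

Consider the event that one copy changes from true to false under the noise, while all other copies are false both before and after. Its probability is at least $m\kappa p\,(1-2(m-1)p)\ge\kappa/16$. Thus $\mathrm{Stab}_{1-\rho}[u_{\nu,m}]\le1-\kappa/8$.

The pair $(\nu,m)$ depends on $f$, but it has only $O(\log n)$ possible values. Let $u$ be the product of $\lambda$ copies of $u_{\nu,m}$ for every possible pair, all on disjoint variables. There are $O(\log^3n)$ factors, and the stability is at most $(1-\kappa/8)^\lambda$. ∎

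### 4.3 Noise sensitivity implies balance near almost every input

**Lemma 2:** There is a constructible Boolean function $v$ such that $|T_{1-\rho}v(z)|\le1/10$ for all but a tiny fraction of inputs $z$.

**Proof:** We use a read-once AND–OR–AND formula $F$ of the type introduced by Sipser [16]. Its fan-ins are as follows.

- The bottom ANDs have fan-in $\lceil\log2n\rceil$, so each is true with some probability $p\le1/(2n)$.
- The ORs have the least fan-in $b$ for which $\pi=(1-p)^b\le n^{-2}$.
- The top AND has the least fan-in $m$ for which $(1-\pi)^m\le1/2$.

The formula has $N=\mathrm{poly}(n)$ inputs.

Fix at most $n$ inputs arbitrarily. This affects at most $n$ ORs. Each of them is still false with probability at most $(1-p)^{b-n}\le2\pi$. So the probability that $F$ is true lies between $(1-\pi)^m(1-2\pi)^n$ and $(1-\pi)^{m-n}$. Both are $1/2+O(1/n)$. In particular, $|\mathbb EF|\le1/20$ after any such fixing.

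Set $v(z_1,\dots,z_N)=F(u(z_1),\dots,u(z_N))$. Call $z_i$ *bad* if $|T_{1-\rho}u(z_i)|>1/(20N)$. Since $\mathbb E(T_{1-\rho}u)^2\le\mathrm{Stab}_{1-\rho}[u]$, each $z_i$ is bad with probability $n^{-\omega(1)}$. The probability that at least $n$ are bad is at most $(Nn^{-\omega(1)})^n$, which is tiny.

Now fix $z$ with fewer than $n$ bad blocks and apply noise. The inputs to $F$ are independent. Condition on those coming from bad blocks. The others are within total variation distance $1/40$ of uniform. This gives $|T_{1-\rho}v(z)|\le1/20+1/20$. ∎

### 4.4 Balance implies a small estimator for the low-degree part

**Lemma 3:** Let $J$ be the power of two in $[2K^2,4K^2)$. In polynomial time we can compute rationals $a_0,\dots,a_J$ with $\sum_j|a_j|\le1/10$ such that every polynomial $P$ of degree at most $K$ satisfies
$$P(0)=P(\rho)+\sum_{j=0}^Ja_jP(j/J).$$

**Proof:** Let $M=\max_{[0,1]}|P|$ and $M_0=\max_j|P(j/J)|$. Markov's inequality gives $M\le M_0+2K^2M/(2J)$, so $M\le2M_0$. Applying it again gives $|P(0)-P(\rho)|\le4K^2\rho M_0\le M_0/10$. The coefficients exist by the duality of $\ell_1$ and $\ell_\infty$, and linear programming finds them. ∎

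The next lemma needs an estimator whose magnitude is below 1 on *every* outcome. A sample average is small only with high probability. We handle its rare large values by compacting them into a smaller table, in the spirit of Ragde [17]. Multiplying an unknown mean by a factor larger than 1 is a Bernoulli factory problem [18].

**Lemma 4:** There are a constructible Boolean function $c(y)$ and a constructible ternary function $e(y,r)$ such that $[c-\eta\bar e]_K$ is tiny.

**Proof:** We construct a ternary $e_0$ for which $[v-\frac12\bar e_0]_K$ is tiny. The lemma then follows from (N3), with $c=v^{\otimes\lambda}$ and $e=e_0^{\otimes\lambda}$.

Fix $z$ with $|T_{1-\rho}v(z)|\le1/10$. Let $Z$ be the average of $O(\log n)$ independent samples $v(zr)$, where $r$ is a $\rho$-noise. Call $Z$ *large* if $|Z|>1/4$. By Hoeffding's inequality, we can choose the number of samples so that $Z$ is large with probability at most $n^{-4}$.

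Choose a prime $q\in[n,2n]$. Take an independent copy $Z_P$ of $Z$ for each of the $q^3$ polynomials $P$ of degree at most 2 over $\mathbb F_q$. Call $P$ large if $Z_P$ is large. A large $P$ *owns* the point $(i,P(i))$, where $i$ is the first field element at which $P$ differs from all other large polynomials, if there is one. No point has two owners.

Except with probability at most $(q^3n^{-4})^{q/2}$, which is tiny, there are at most $q/2$ large polynomials. Distinct polynomials agree in at most two places, so in that case every large polynomial owns exactly one point.

Pick a random point of $\mathbb F_q^2$. Let $Y=Z_P$ if $P$ owns it, and let $Y=0$ if it has no owner. Up to a tiny error,
$$\mathbb EY=q^{-2}\sum_P\mathbb E\big[Z_P\mathbf 1_{P\text{ large}}\big]=q\,\mathbb E\big[Z\mathbf 1_{Z\text{ large}}\big].$$

The function $e_0$ uses its random bits to choose at most one of the following branches.

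- With probability $1/2$, sample $Z$. If it is not large, output $\mathrm{sign}(Z)$ with probability $4|Z|$.
- With probability $2/q$, sample $Y$ and output $\mathrm{sign}(Y)$ with probability $|Y|$.
- For each $j$, with probability $2|a_j|$, output $\mathrm{sign}(a_j)\,v(zr)$, where $r$ is a $(j/J)$-noise.

In every other case it outputs 0. The branch probabilities sum to less than 1. Rounding the probabilities of all choices to multiples of $4^{-n}$ adds a tiny error. Ownership is an $AC^0$ condition on the values $Z_P$, so $e_0$ is constructible.

For the inputs $z$ under consideration, up to a tiny error,
$$\tfrac12\bar e_0(z)=T_{1-\rho}v(z)+\sum_ja_jT_{1-j/J}v(z).$$
Apply Lemma 3 to $P(\tau)=(1-\tau)^{|S|}$. It shows that the right side has Fourier coefficient $\hat v(S)$ whenever $|S|\le K$. The remaining inputs $z$ have tiny measure by Lemma 2, so (N1) finishes the proof. ∎

In particular, $[c]_K\le2\eta$.

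### 4.5 A small estimator implies exponential cancellation

**Lemma 5:** There is a constructible Boolean function $H$ for which $[H]_K$ is tiny.

We call a value of $c$ on a fresh input a *coin*. At each stage we have a function and an estimator for its low-degree part. With small probability, we replace the function by minus the estimator, run on coins. Perfect coins would cancel the low-degree part. The error left by real coins is described by Lemma 4, and it becomes the target of the next estimator.

The estimators contain long products of signs, which $AC^0$ cannot compute. We guess the partial products and check them locally, as in the method for sampling a string together with its parity [19]. Each guess costs a factor 2 in probability, which $\eta$ absorbs.

**Proof:** Put
$$b=\lceil\log4n\rceil,\qquad\alpha=2^{-b},\qquad\theta=\frac{\alpha}{1-\alpha}=\frac1{2^b-1}.$$
For $j=0,\dots,n$ we construct ternary functions $H_j(x)$ and
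$$\Psi_j(x,w)=\mathrm{test}_j(x,w)\,\mathrm{sgn}_j(w),$$
where $\mathrm{test}_j\in\{0,1\}$, $\mathrm{sgn}_j\in\{\pm1\}$, and $w$ has $B_j$ bits. Each stage extends both $x$ and $w$.

Let $R$ be the length of the second argument of $e$. We will have $B_0=R+\lambda$ and $B_{j+1}=B_j+n(R+\lambda)+b$. So $B=B_n+b$ is polynomial in $n$, and $B\eta=n^{-\omega(1)}$.

We maintain two properties, for a tiny $\zeta$ that does not depend on $j$:

- (A) $[H_j-\theta\bar\Psi_j]_K\le(j+1)\zeta$.
- (B) $\Pr_w[\mathrm{test}_j(x,w)=1]\le(2B\eta)^j$ for every $x$.

*Stage 0.* Let $H_0(x)=c(x)$. Let $w=(r,\sigma,I)$, where $\sigma$ is a bit and $I\in\{1,\dots,2^{\lambda-1}\}$. The test accepts if $\sigma=e(x,r)$ and $I\le2^b-1$. The sign is $\sigma$. Then $\theta\bar\Psi_0=\eta\bar e$, so (A) holds by Lemma 4. Property (B) is trivial.

*The next function.* Introduce fresh inputs $y=(y_1,\dots,y_{B_j+b})$ and coins $c_i=c(y_i)$. Call the last $b$ indices *switch indices*. Let $\mathrm{on}(y)=1$ if all the switch coins equal $+1$, and $\mathrm{on}(y)=0$ otherwise. Define
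$$H_{j+1}(x,y)=(1-\mathrm{on}(y))\,H_j(x)-\mathrm{on}(y)\,\Psi_j(x,c_1,\dots,c_{B_j}).\tag{1}$$

*Its low-degree part.* By (A) and (N2), replacing $H_j$ by $\theta\bar\Psi_j$ in (1) causes an error of at most $(j+1)\zeta$ in the seminorm. Expand the resulting function using
$$\mathrm{on}(y)=\alpha\prod_{i>B_j}(1+c_i),\qquad\Psi_j(x,c_1,\dots,c_{B_j})=\mathbb E_w\Big[\Psi_j(x,w)\prod_{i\le B_j}(1+w_ic_i)\Big].$$
Set $w_i=1$ for switch indices. For $A\subseteq[B_j+b]$, put $G_A(x)=\mathbb E_w[\Psi_j(x,w)\prod_{i\in A}w_i]$, so that $|G_A|\le1$. The coefficient of $G_A(x)\prod_{i\in A}c_i$ in the expansion is

- $\theta(1-\alpha)-\alpha=0$ if $A$ is empty;
- $-\theta\alpha-\alpha=-\theta$ if $A$ is a nonempty set of switch indices;
- $-\alpha=-\theta(1-\alpha)$ otherwise.

Let $\beta_A=1$ in the second case and $\beta_A=1-\alpha$ in the third. The expansion is then
$$-\theta\sum_{A\ne\emptyset}\beta_AG_A(x)\prod_{i\in A}c(y_i).$$
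By (N2), the terms with $|A|>n$ have total seminorm at most $\sum_{m>n}(2B\eta)^m$. In the remaining terms, replace each $c$ by $\eta\bar e$. By (N3), this causes an error of at most
$$\sum_{m\ge1}B^m\,m\,(2\eta)^{m-1}[c-\eta\bar e]_K\le4B\,[c-\eta\bar e]_K.$$
Both bounds are tiny, and we take $\zeta$ to be their sum. So (A) holds at stage $j+1$ provided that
$$\bar\Psi_{j+1}(x,y)=-\sum_{1\le|A|\le n}\beta_A\,\eta^{|A|}\,G_A(x)\prod_{i\in A}\bar e(y_i).\tag{2}$$

*The next estimator.* Append to $w$ a *ticket*, consisting of $n$ slots and $b$ extra bits. Slot $h$ contains a stop bit, an index $I_h\in\{1,\dots,2^{\lambda-2}\}$, a sign $\sigma_h$, and an $R$-bit string $r_h$. Put $\sigma_0=-\mathrm{sgn}_j(w)$. The ticket is *valid* if all the following hold.

1. Some stop bit is $+1$. Let $m$ be the first slot where this happens.
2. $I_1<\dots<I_m\le B_j+b$.
3. $\sigma_h=\sigma_{h-1}\,w_{I_h}\,e(y_{I_h},r_h)$ for $h=1,\dots,m$.
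4. Either $I_1>B_j$, or the extra bits are not all $+1$.

The new test accepts if $\mathrm{test}_j$ accepts and the ticket is valid. The new sign is $\sigma_m$, or $+1$ if condition 1 fails.

Fix $x,y,w$ and a set $A$ of size $m\in[1,n]$. Conditions 1 and 2 hold with $\{I_1,\dots,I_m\}=A$ with probability $2^{-m}2^{-(\lambda-2)m}$. Next fix the strings $r_h$. If one of the values $e(y_{I_h},r_h)$ is zero, condition 3 fails. Otherwise exactly one of the $2^m$ sign patterns passes, and for that pattern
$$\sigma_m=-\mathrm{sgn}_j(w)\prod_{h\le m}w_{I_h}e(y_{I_h},r_h).$$
Condition 4 holds with probability $\beta_A$. So $A$ contributes exactly
$$-\Psi_j(x,w)\,\beta_A\,\eta^m\prod_{i\in A}w_i\bar e(y_i)$$
to the average of $\Psi_{j+1}$ over tickets. Summing over $A$ and averaging over $w$ gives (2).

The same count shows that a ticket is valid with probability at most $\sum_{m\ge1}(B\eta)^m\le2B\eta$. This proves (B).

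*The depth is constant.* The sign at any stage is read from the last ticket alone. Hence the validity of one ticket is a constant-depth function of $w$ and the inputs, using table lookups and one layer of copies of $e$. It does not depend on the outcome of any other test. So $\mathrm{test}_j$ is an AND of $j+1$ conditions evaluated in parallel, and the depth of $\Psi_j$ is bounded independently of $j$.

To evaluate $H_n$, compute all coins and evaluate every $\Psi_j$ on its coins in parallel. Then select the last stage whose switch is on, or stage 0 if there is none. Thus $H_n$ is constructible.

*Making the function Boolean.* By (A), (B) and (N1), $[H_n]_K$ is tiny. Since $|\mathbb Ec|\le2\eta$, each switch is on with probability at most $2\alpha$. If no switch is on, then $H_n=c\ne0$. So $\Pr[H_n=0]\le2\alpha n\le1/2$.

Take $2n$ copies $H^{(1)},\dots,H^{(2n)}$ of $H_n$ on disjoint variables. Let $H$ be the first nonzero value, or 1 if all are zero:
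$$H=\sum_{i=1}^{2n}H^{(i)}\prod_{h<i}\mathbf 1[H^{(h)}=0]+\prod_{h=1}^{2n}\mathbf 1[H^{(h)}=0].$$
By (N1) and (N2), $[H]_K\le2n[H_n]_K+4^{-n}$. ∎

### 4.6 Proof of Theorem 1

Multiply $H$ by a fresh input bit. This makes it balanced and keeps $[H]_K$ tiny. There are $\mathrm{poly}(n)^K=2^{o(n)}$ characters of degree at most $K$, so their total weight is at most $\omega=2^{-n-1}$. Hence $s(p)=\mathrm{Stab}_p[H]$ satisfies $s(p)\le p^K+\omega$.

We claim that
$$s(p)\le\max(p^{K/2},2\omega)\qquad\text{for }0\le p\le1-1/n.$$
Put $q=p^{K/2}$. If $q<2\omega$, then $q^2+\omega\le2\omega$. Otherwise $q(1-q)\ge\frac12\min(q,1-q)\ge\omega$, so $q^2+\omega\le q$. This proves the claim.

Let $X$ be a read-once tree of copies of $H$, of constant height $j$ with $(K/2)^j\ge n^2$. Because $H$ is balanced, the stability of $X$ is the $j$-fold iterate of $s$. The claim and the monotonicity of $s$ give
$$\mathrm{Stab}_{1-1/n}[X]\le\max\big((1-1/n)^{n^2},2^{-n}\big)=2^{-n}.\qquad∎$$

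## 5 Non-existence of PRF implies learnability: arbitrary gates

### 5.1 Set up

Fix a rational $\delta\in(0,1]$ and an integer $k\ge1$. Let $\gamma=n^{-k}$, and let $\ell=\ell(n)\in[n^\delta,n]$ be computable in polynomial time.

Call $f$ *concentrated* if $W^{>n^{\delta/2}}[f]<n^{-k-1}$. The low-degree algorithm learns a concentrated $f$ with error $\gamma/2$ in time $2^{O(\ell)}$.

Put $t=n^{k+2}$. Theorem 1 gives a constructible $X$, on $M=\mathrm{poly}(n)$ inputs, such that $\mathrm{Stab}_{1-1/t}[X]\le2^{-t}$ whenever $f$ is not concentrated. Define the constructible function
$$\mathrm{Amp}(x_1,\dots,x_M,s)=X\big(s_1f(x_1),\dots,s_Mf(x_M)\big).$$
It has $m=M(n+1)$ input bits.

Every sampling step below is repeated until its failure probability is at most $2^{-n^2}$. Every algorithm is stopped if it exceeds its stated time bound.

### 5.2 A weak approximation of Amp implies a strong approximation of $f$

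**Theorem 2 - Hardness amplification within $AC^0$:** There is a randomized algorithm with oracle access to $f$ that takes a circuit $Q$ and runs in time $\mathrm{poly}(2^\ell,|Q|)$. If $\mathbb E[Q\cdot\mathrm{Amp}]\ge2^{-3\ell}$, or if $f$ is concentrated, then it learns $f$ with error $\gamma$ and failure probability at most $2^{-n}$.

Consequently, there is a constant $c_0$ such that if no circuit of size $2^{c_0\ell}$ is $\gamma$-close to $f$, then every circuit of size $2^\ell$ has correlation less than $2^{-3\ell}$ with $\mathrm{Amp}$.

**Proof:** We give a procedure that achieves error $\gamma/2$ when $f$ is not concentrated. The algorithm runs both this procedure and the low-degree algorithm. It estimates their errors to within $\gamma/4$ and returns the better hypothesis.

Put $\xi=2^{-3\ell}/(4M)$.

*Weak learning.* Let $\mu:\{\pm1\}^n\to[0,1]$ be a function we can evaluate, with $\mathbb E\mu\ge\gamma/4$. We find a ternary $h$ with $\mathbb E[\mu fh]\ge\xi/2$.

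Set $w_i=s_if(x_i)$. Independently for each $i$, let $w'_i$ be a fresh uniform bit with probability $\mu(x_i)$, and let $w'_i=w_i$ otherwise. Let $w''$ be a second such string, independent of $w'$ given $(x,s)$.

The pairs $(w'_i,w''_i)$ are independent and have uniform marginals. Their correlation is $\mathbb E(1-\mu)^2\le1-\gamma/4\le1-1/t$. By Cauchy–Schwarz,
$$|\mathbb E[Q\cdot X(w')]|\le\sqrt{\mathbb E[X(w')X(w'')]}\le2^{-t/2}\le2^{-3\ell}/2.$$

Pass from $w'$ to $w$ one coordinate at a time. Put
$$\partial_i=\tfrac12\big(X(w_{<i},+1,w'_{>i})-X(w_{<i},-1,w'_{>i})\big).$$
Step $i$ changes the correlation with $Q$ by $\mathbb E[Q\,\partial_i\,s_if(x_i)\mu(x_i)]$. These $M$ changes sum to at least $2^{-3\ell}/2$.

Sample $i$, $s$, all $x_j$ with $j\ne i$, and $w'_{>i}$. Compute the number $\partial_i$ using the oracle, and let
$$h(x)=s_i\,\partial_i\,Q(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_M,s).$$
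The circuit for $h$ contains no $f$-gates. The average of $\mathbb E_x[\mu fh]$ over the sampled choices is at least $2\xi$, so its value is at least $\xi$ with probability at least $\xi$. Repeated sampling and estimation find the required $h$ in $2^{O(\ell)}$ trials.

*Boosting.* We use the standard connection between boosting and hardcore measures [20]. Let $\phi(y)=\min(1,\max(0,1-y))$ and $\psi(y)=\int_y^\infty\phi$. Start with $F=0$. In each round, set $\mu=\phi(fF)$ and estimate $\mathbb E\mu$ to within $\gamma/8$.

If the estimate is at most $3\gamma/8$, output $\mathrm{sign}(F)$. Its error is at most $\Pr[fF\le0]\le\mathbb E\mu\le\gamma/2$.

Otherwise $\mathbb E\mu\ge\gamma/4$. Find $h$ as above and add $\xi h/2$ to $F$. Since $\psi'=-\phi$ is 1-Lipschitz, this decreases $\mathbb E\psi(fF)$ by at least $\xi^2/4-\xi^2/8$. This potential starts at $1/2$ and is nonnegative. So there are at most $4/\xi^2=2^{O(\ell)}$ rounds. ∎

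### 5.3 A distinguisher implies a weak approximation of Amp

**Theorem 3 - Black-box generator within $AC^0$:** For $\gamma$ and $\ell$ as in Section 5.1, there is a $(\gamma,\ell)$-black-box generator for which $(z,x)\mapsto g_z(x)$ is constructible. Reconstruction succeeds for every $f$ and every distinguisher of advantage at least $2^{-\ell}$.

**Proof:** We first use $X$ as a hash function. Pad $x\in\{\pm1\}^\ell$ with ones to a length $\ell'<2\ell$ that is a power of two. For each $i\le M$, choose a uniform index $\pi_i\in[\ell']$ and a uniform function $\varphi_i:\{\pm1\}\to\{\pm1\}$. The hash bit is
$$X\big(\varphi_1(x_{\pi_1}),\dots,\varphi_M(x_{\pi_M})\big).$$

Let $q$ be the power of two in $[4m,8m)$. For each $j\le m$, concatenate $\log q$ independent hash bits to get $h_j:\{\pm1\}^\ell\to[q]$, and choose a uniform table $V_j\in\{\pm1\}^q$. The seed $z$ records all these choices. Define
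$$g_z(x)=\mathrm{Amp}\big(V_1[h_1(x)],\dots,V_m[h_m(x)]\big).$$
This is constructible.

Reconstruction searches for a circuit $Q$ as described below and gives it to the algorithm of Theorem 2. If $f$ is concentrated, any $Q$ will do. So assume that $f$ is not concentrated.

*The hashes form a design.* Let $x\ne x'$. The two inputs to $X$ have independent coordinate pairs with uniform marginals. Their correlation is the fraction of positions where the padded strings agree, which lies in $[0,1-1/t]$. So a hash bit collides with probability at most $(1+2^{-t})/2$, and
$$\Pr[h_j(x)=h_j(x')]\le2/q\le1/(2m).$$
The probability of a collision for at least $5\ell$ values of $j$ is therefore at most $2^{-5\ell}$. By a union bound, except with probability $2^{-3\ell}$, every pair $x\ne x'$ has fewer than $5\ell$ collisions. In that case call the hashes *good*.

*Nisan–Wigderson reconstruction [6].* List the inputs as $x^1,\dots,x^L$, where $L=2^\ell$. Regard the distinguisher $D$ as $\{0,1\}$-valued. Choose $i\in[L]$ and bits $b_i,\dots,b_L$ uniformly, and put
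$$P=b_i\Big(2D\big(g_z(x^1),\dots,g_z(x^{i-1}),b_i,\dots,b_L\big)-1\Big).$$
For fixed $i$, the expectation of $P\,g_z(x^i)$ is twice the difference between the acceptance probabilities of two consecutive hybrids. Averaging over $i$ gives $|\mathbb E[P\,g_z(x^i)]|\ge2\cdot2^{-2\ell}$.

Sample all the randomness except the $m$ entries $y_j=V_j[h_j(x^i)]$. Then $g_z(x^i)=\mathrm{Amp}(y)$. If the hashes are good, each earlier value of $g_z$ depends on fewer than $5\ell$ bits of $y$. Using the oracle, we can check goodness and tabulate these values in time $2^{O(\ell)}$. This turns $P$ into an ordinary circuit $Q(y)$ of size $|D|+2^{O(\ell)}$. If the hashes are not good, let $Q=1$.

The average correlation of $Q$ with $\mathrm{Amp}$ has absolute value at least $2\cdot2^{-2\ell}-2\cdot2^{-3\ell}\ge2^{-2\ell}$. So with probability at least $2^{-2\ell-1}$, either $Q$ or $-Q$ has correlation at least $2^{-2\ell-1}$. Sampling and testing $2^{O(\ell)}$ candidates finds one with correlation at least $2^{-3\ell}$. ∎

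### 5.4 Proof of the dichotomy

**Theorem 4 - Dichotomy for arbitrary gates:** Let $C$ be any closed class, for example $AC^0[\mathcal G]$ for any $\mathcal G$. The following are equivalent.

1. For every $d$ and $\delta>0$, and all large $n$, $C_{n,d}$ contains no $(2^{n^\delta},1/2)$-PRF.
2. For every $d$ there is a constant $c_1$ such that, for all large $n$, $C_{n,d}$ contains no $(2^{c_1n},2^{-n/2})$-PRF.
3. For every $d,k$ and $\delta>0$, and all large $n$, $C_{n,d}$ is learned with error $n^{-k}$ by a randomized oracle circuit of size $2^{n^\delta}$.

Moreover, suppose that for every $d$ there is a randomized algorithm $W$, running in time $2^{O(n)}$, with the following property. Given independent truth-table samples from any distribution on $C_{n,d}$, it outputs with probability at least $1/2$ a circuit that distinguishes that distribution from a random function with advantage at least $2^{-n/2}$. Then the learners in (3) can be uniform algorithms running in time $2^{n^\delta}$.

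The hypothesis on $W$ is the type of assumption introduced in [1]. A natural property of constant density, decidable in time $2^{O(n)}$, is the special case in which $W$ ignores its samples.

**Proof:** Statement (1) immediately implies (2).

*(3) implies (1).* We may assume $\delta<1$. Run a learner of size $2^{n^{\delta/2}}$ and error $1/n$. Accept if its hypothesis agrees with the oracle on three random inputs. A function in the class is accepted with probability $1-o(1)$. With probability $1-o(1)$, the three inputs are distinct and were not queried. So a random function is accepted with probability at most $1/8+o(1)$.

*(2) implies (3).* We may assume that $\delta<1$ is rational. Use Theorem 3 with $\ell=\lceil n^{\delta/2}\rceil$ and $\gamma=n^{-k-1}$. Since $C$ is closed, there is $d'$ such that $g_z\in C_{\ell,d'}$ for every $f\in C_{n,d}$ and every $z$.

Consider the PRF distinguisher game of [2]. Its rows are the functions $g\in C_{\ell,d'}$. Its columns are the deterministic oracle circuits $D$ of size $2^{c_1\ell}$, together with their complements. The payoff is $D^g-\mathbb E_FD^F$, where $F$ is a random function.

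By (2), the value of the game is at least $2^{-\ell/2}$. The small-support minmax theorem gives a list of $2^{O(\ell)}$ columns whose average payoff is at least $2^{-\ell}$ on every row. Hence, for every $f\in C_{n,d}$, some circuit in this fixed list distinguishes $g_z$ with advantage at least $2^{-\ell}$.

The learner holds the list as advice. It converts each member into a circuit of size $2^{O(\ell)}$ on truth tables and runs reconstruction on it. It then estimates the errors of all the hypotheses to within $\gamma$ and returns the best one. The error is at most $3\gamma\le n^{-k}$, and the size is $2^{O(\ell)}\le2^{n^\delta}$.

*Uniform learners.* With oracle access to $f$, the learner can sample the truth table of $g_z$ in time $2^{O(\ell)}$. It runs $W$ on such samples. If the output circuit is randomized, it fixes the random bits at random. With probability at least $2^{-\ell/2}/4$, the result has advantage at least $2^{-\ell/2}/2\geq 2^{-\ell}$. After $2^\ell$ repetitions, the list contains such a circuit except with probability $2^{-n}$. This list replaces the advice. ∎

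## 6 Appendix

### 6.1 Counting gates cannot be recovered

Theorem 1 would be immediate if every function with high-degree weight could be used to compute a counting gate. We show that this is false.

**Proposition:** Choose the gates in $\mathcal G=(g_1,g_2,\dots)$ uniformly and independently. With probability 1, we have $W^{>n/4}[g_n]\ge1/2$ for all large $n$, and $AC^0[\mathcal G]$ does not contain $MOD_p$ for any prime $p$.

**Proof:** The expected weight of $g_n$ in degrees at most $n/4$ is $2^{-\Omega(n)}$. The first claim follows from the Borel–Cantelli lemma.

For the second claim we use a bit-fixing argument of the kind found in [21]. Fix $p$, $d$, and a circuit of depth $d$ with $s=n^d$ wires. Let $E$ be the event that it computes $MOD_p$ on $n$ inputs, and suppose that $\Pr[E]\ge2^{-s^2}$.

Choose a partial assignment $\pi$ to the truth tables of $g_1,\dots,g_s$ that maximizes
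$$\Pr[E\mid\pi]\,\big(1+1/(10s)\big)^{-|\pi|}.$$
Comparison with the empty assignment gives $|\pi|=O(s^3)$.

Fix an input $x$. Evaluating the circuit extends $\pi$ by at most $s$ entries, to an assignment $\pi'$. By maximality, $\Pr[E\mid\pi']\le e^{0.1}\Pr[E\mid\pi]$. If the output is wrong, then $\Pr[E\mid\pi']=0$. Averaging over $\pi'$ shows that, conditioned on $\pi$, the output is correct with probability at least $e^{-0.1}>0.9$.

A randomized $AC^0$ circuit can simulate this experiment. Give each $\mathcal G$-gate a fresh random bit, and order the gates by layer. A gate answers from $\pi$ if its query is listed there. Otherwise it uses the bit of the first gate that made the same query.

Randomized constant-depth circuits with bounded error can be made deterministic in polynomial size and constant depth [22]. For large $n$, this contradicts the lower bound for $MOD_p$ [23]. Hence $\Pr[E]<2^{-s^2}$.

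There are $2^{O(s\log s)}$ circuits to consider. A union bound and the Borel–Cantelli lemma, applied for each $p$ and $d$, finish the proof. ∎

## References

[1] E. R. Binnendyk. Pseudo-random functions and uniform learnability. ECCC Report TR21-132, 2021.

[2] I. C. Oliveira and R. Santhanam. Conspiracies between learning algorithms, circuit lower bounds and pseudorandomness. CCC, 2017. arXiv:1611.01190.

[3] M. L. Carmosino, R. Impagliazzo, V. Kabanets and A. Kolokolova. Learning algorithms from natural proofs. CCC, 2016.

[4] N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. J. ACM, 1993.

[5] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl., 1994. R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.

[6] N. Nisan and A. Wigderson. Hardness vs randomness. JCSS, 1994.

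[7] Y. Mansour, N. Nisan and P. Tiwari. The computational complexity of universal hashing. Theoret. Comput. Sci., 1993.

[8] R. O'Donnell. Hardness amplification within NP. JCSS, 2004.

[9] A. Healy, S. Vadhan and E. Viola. Using nondeterminism to amplify hardness. SIAM J. Comput., 2006.

[10] V. Feldman, H. K. Lee and R. A. Servedio. Lower bounds and hardness amplification for learning shallow monotone formulas. COLT, 2011.

[11] E. Viola. The complexity of constructing pseudorandom generators from hard functions. Comput. Complexity, 2005.

[12] C.-J. Lu, S.-C. Tsai and H.-L. Wu. On the complexity of hardness amplification. CCC, 2005.

[13] A. Karchmer. Distributional PAC-learning from Nisan's natural proofs. ITCS, 2024. arXiv:2310.03641.

[14] A. A. Razborov and S. Rudich. Natural proofs. JCSS, 1997.

[15] L. Gretta, M. Gupta and M. R. Joshi. Parity ∉ QAC⁰ ⟺ QAC⁰ is Fourier-concentrated. arXiv:2604.02793, 2026.

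[16] M. Sipser. Borel sets and circuit complexity. STOC, 1983.

[17] P. Ragde. The parallel simplicity of compaction and chaining. J. Algorithms, 1993.

[18] M. S. Keane and G. L. O'Brien. A Bernoulli factory. ACM Trans. Model. Comput. Simul., 1994.

[19] L. Babai. Random oracles separate PSPACE from the polynomial-time hierarchy. Inform. Process. Lett., 1987. R. B. Boppana and J. C. Lagarias. One-way functions and circuit complexity. Inform. and Comput., 1987.

[20] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995. A. R. Klivans and R. A. Servedio. Boosting and hard-core set construction. Machine Learning, 2003.

[21] D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007. A. Grinberg, R. Shaltiel and E. Viola. Indistinguishability by adaptive procedures with advice, and lower bounds on hardness amplification proofs. FOCS, 2018.

[22] M. Ajtai and M. Ben-Or. A theorem on probabilistic constant depth computations. STOC, 1984.

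[23] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. STOC, 1987.
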